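\documentclass{article}

\usepackage{amsthm,amssymb,amsmath}
\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{enumerate}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\DD{\mathcal{D}}
\def\HH{\mathcal{H}}
\newcommand{\nn}{\bar n}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\prt}[1]{\left( #1 \right)}
\newcommand{\brk}[1]{\left[ #1 \right]}

\begin{document}

\title{Selective Departures in Open Multi-Agent Systems:\\ How Far Can All-to-All Gossip Be Steered?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study open multi-agent systems with all-to-all pairwise gossip and i.i.d.\ centered arriving values, and ask how far the long-run average can be moved by choosing only \emph{which} agent leaves at each departure. Let $\nn\geq2$ be the mean size and $\gamma$ the mean number of gossip steps per arrival. For every arrival distribution, we show that the largest bias is an explicit expectile of that distribution, up to universal constants. This holds for fixed-size systems with replacements and, if $\gamma\geq1$, for varying-size systems with Poisson arrivals and a constant departure rate per agent. The two models behave differently: for $1\leq\gamma\leq\nn$ and the worst distribution of variance $\sigma^2$, the bias is of order $\sigma(\nn/\gamma)^{1/2}$ in the first and $\sigma(\nn/\gamma)^{1/4}$ in the second. In both, the average disagreement is at most $\sigma^2/\gamma$ whoever leaves, whereas the largest bias vanishes only if $\gamma/\nn\to\infty$. Averaging with $k\leq\nn$ random agents upon arrival reduces it to $O(\sigma/\sqrt k)$.
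\end{abstract}

\section{Introduction}

Teams, online communities and peer-to-peer networks keep renewing their members while these members exchange information. Such systems are called \emph{open}. When the exchanges are pairwise averages \cite{boyd}, every newcomer pulls the system away from consensus, and the usual question is how much disagreement remains in the long run.

Monnoyer de Galland, Martin, Gerencs\'er and Hendrickx \cite{source} address this question in two models. In the \emph{fixed-size} model every leaving agent is replaced at once, and in the \emph{varying-size} model arrivals and departures are separate events. Their conclusions for the two models are similar. With $\gamma$ gossip steps per arrival, the expected disagreement is asymptotically at most $\sigma^2/\gamma$, where $\sigma^2$ is the variance of the arriving values. Moreover, the average of $n$ agents has mean square error at most $\sigma^2/n$ around the mean of these values. A large $\gamma$ thus yields agreement on the correct value, however large the system is.

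These results assume that the leaving agent is drawn uniformly. But members who disagree with a group may be the first to quit, and an operator who must shut down a machine may decide which one. Non-uniform departures are mentioned as a possible variant in \cite[Section 2.1]{source}, without analysis. We ask the following question about them.
\begin{quote}
\emph{Someone chooses who leaves, but controls neither the values, nor the interactions, nor the time of any event. How far can they move the value on which the agents agree?}
\end{quote}
They can move it far, and the disagreement does not reveal it. Consider a fixed-size system of $10^6$ agents with Gaussian values and $100$ gossip steps per replacement. Our results show that always removing a lowest agent shifts the long-run average by more than $2.8\sigma$, while the root mean square distance of the agents to their average is at most $0.1\sigma$.

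\subsection{Contribution}

Let $\xi$ be a centered arriving value, and for $\kappa>0$ let $m_\kappa$ be the solution of
\begin{equation}\label{eq:expectile}
\E(\xi-m_\kappa)_+=\kappa\, m_\kappa .
\end{equation}
This is the \emph{expectile} of $\xi$ at level $\frac{1+\kappa}{1+2\kappa}$ \cite{newey}. Let $\nn\geq2$ be the mean size, $\eps=\gamma/\nn$, and $B$ the largest achievable long-run expected value per agent. Our main results, Theorems~\ref{thm:fixed} and~\ref{thm:var}, state that
\begin{equation}\label{eq:main}
B\asymp m_\kappa,\qquad
\kappa=\begin{cases}\eps&\text{for fixed size,}\\ \max\{\eps,\sqrt\eps\}&\text{for varying size and }\gamma\geq1.\end{cases}
\end{equation}
Here $\asymp$ denotes equality up to universal factors, which in particular do not depend on the distribution. Table~\ref{tab} lists two consequences.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
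\begin{tabular}{l|c|c}
Arrival distribution & Fixed size & Varying size\\ \hline
Worst case & $B\asymp\sigma(\nn/\gamma)^{1/2}$ & $B\asymp\sigma(\nn/\gamma)^{1/4}$\\
Gaussian, $\nn/\gamma\to\infty$ & $B\sim\sigma\sqrt{2\log(\nn/\gamma)}$ & $B\sim\sigma\sqrt{\log(\nn/\gamma)}$
\end{tabular}
\caption{Largest bias for arriving values of variance $\sigma^2$ and $1\leq\gamma\leq\nn$.}
\label{tab}
\end{table}

Agreement and correctness therefore have different costs. Agreement survives every departure rule as soon as $\gamma\gg1$ (Proposition~\ref{prop:dis}), but correctness requires $\gamma\gg\nn$. Furthermore, replacements are no longer a good approximation of separate arrivals and departures: size fluctuations of relative order $\nn^{-1/2}$ halve the worst-case exponent. We also show that a few contacts made upon arrival remove the dependence on $\nn$ (Proposition~\ref{prop:remedy}).

The closed linear equations for the second moments in \cite{source} rely on uniform departures. In Section~\ref{sec:influence} we replace them by a bound on how long the contribution of one value can be kept in the system. Section~\ref{sec:app} applies this bound to both models and gives departure rules that match it.

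\subsection{Other works on departures and selection}

The closest works are \cite{source} and its discrete-time predecessors \cite{HM16,HM17}. The approach was extended to graphs sampled from graphons in \cite{graphon}, again with uniform departures. Lower bounds on the error of averaging algorithms under random replacements appear in \cite{limits}. More general sequences of arrivals and departures are allowed in \cite{FF,ack}, where the goal is to track the average input of the agents currently present. That target itself moves when departures are selective, so these results do not bound our bias. In decentralized optimization, \cite{legacy} bounds and compensates the bias caused by departures from a network without arrivals.

Selection without averaging has been studied for rank-driven replacement \cite{rank,beauty}, for hiring rules \cite{hiring} and for admission to social groups \cite{groups}. Attacks through joining and leaving are also classical in peer-to-peer systems \cite{cuckoo,assign}, and our remedy follows the idea of \cite{cuckoo} of mixing at the moment of joining. To our knowledge, the bias that selective departures can induce in open gossip has not been quantified before.

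\section{Model and preliminaries}

\subsection{Dynamics and departure rules}

We use the models of \cite[Section 4]{source}. At time $t$ there are $n(t)$ agents holding real values $x_i(t)$. The initial agents and the newcomers receive independent values from a distribution $\DD$ that is integrable, has mean $0$, and is not a point mass. We write $\xi$ for a generic such value. The variance $\sigma^2$ is assumed finite only in statements where it appears.

In a \emph{gossip step}, two agents $i,j$ are selected independently and uniformly, and both adopt the value $(x_i+x_j)/2$. We choose the time unit so that newcomers enter at rate $1$. Gossip steps occur at rate $\eps n(t)$, with $\eps>0$, and the size evolves in one of two ways.
\begin{enumerate}[(a)]
\item \emph{Fixed size.} We have $n(t)=n=\nn$. At rate $1$ an agent leaves, and a newcomer enters immediately afterwards.
\item \emph{Varying size.} Arrivals occur at rate $1$ and departures at rate $n(t)/\nn$. The size starts from its stationary law, which is Poisson with mean $\nn$.
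\end{enumerate}
Throughout, $\nn\geq2$ and $\gamma=\eps\nn$. In the notation of \cite{source}, $\gamma$ is $\lambda_g/\lambda_r$ in case (a) and $\lambda_g/\lambda_d$ in case (b). A given agent is selected for gossip at rate $\eps(2-1/n(t))\leq2\eps$.

A \emph{departure rule} selects the leaving agent as a function of the whole past, possibly using external randomness. It does not know the future. In particular, in a replacement it does not know the value about to enter. The rule has no effect on $n(t)$. The \emph{uniform rule} is that of \cite{source}, and the \emph{greedy rule} removes an agent of lowest value.

\subsection{Quantities of interest}

We write $\bar x$ for the average of the values, and
\[
S=\sum_ix_i,\qquad A=\sum_i|x_i|,\qquad Q=\sum_ix_i^2,\qquad V=Q-\frac{S^2}{n}.
\]
All sums and averages are $0$ for an empty system. The descriptors of \cite{source} are $\bar x^2$ and $\overline{x^2}=Q/n$, and the disagreement is $\Delta=V/n$. For a process $F$, let
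\[
\av F_T=\frac1T\int_0^T\E F(t)\,dt,\qquad \av F=\limsup_{T\to\infty}\av F_T .
\]
The \emph{bias} of a rule is $\av S/\nn$, and $B$ is its supremum over all rules. For fixed size the bias is $\av{\bar x}$. For varying size, each instant is weighted by the number of agents present. Downward biases are covered by changing the sign of $\xi$.

Let $G(u)=\E(\xi-u)_+$. This function is convex, nonincreasing and $1$-Lipschitz, with $G(0)=\frac12\E|\xi|>0$. Hence \eqref{eq:expectile} has a unique solution, which is positive. For $q\in(0,1)$, let $M_q$ be the mean of the top fraction $q$ of $\DD$, where an atom is split if necessary. It satisfies \cite{RU}
\begin{equation}\label{eq:cvar}
M_q=\min_{u\in\R}\ \{u+G(u)/q\}.
\end{equation}
The next lemma collects standard facts, proved in Appendix~\ref{app:prelim} for completeness. Its last item rests on Scarf's bound \cite{scarf}.

\begin{lemma}\label{lem:m}
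Let $\kappa>0$, $K\geq1$ and $q\in(0,1)$.
\begin{enumerate}[(i)]
\item $\frac{G(0)}{1+\kappa}\leq m_\kappa\leq\frac{G(0)}\kappa$ and $\frac{m_\kappa}K\leq m_{K\kappa}\leq m_\kappa$.
\item $m_\kappa\geq\frac q{q+\kappa}M_q$ and $M_q\geq(1-q)m_q$.
\item The maximum of $m_\kappa$ over the centered distributions of variance $\sigma^2$ is $\sigma/\big(2\sqrt{\kappa(1+\kappa)}\big)$.
\end{enumerate}
\end{lemma}

\subsection{Effect of the events under an arbitrary rule}

A superscript $+$ denotes a value just after an event. We compute the evolution of expectations by adding up rates times expected jumps. This is legitimate for all functions used below. Indeed, the number of agents ever present before time $T$ has finite moments of all orders and is independent of their entry values $\xi_k$, and up to that time $A\leq\sum_k|\xi_k|$ and $Q\leq\sum_k\xi_k^2$.

\begin{lemma}\label{lem:events}
A gossip step preserves $S$, does not increase $Q$, and decreases both $Q$ and $V$ by $V/n$ in conditional expectation. An arrival with value $\xi$ among $n$ agents gives $V^+=V+\frac n{n+1}(\xi-\bar x)^2$. A departure increases none of $A$, $Q$ and $V$.
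\end{lemma}
\begin{proof}
The first claim is \cite[Lemma 2]{source}: $Q$ decreases by $(x_i-x_j)^2/2$, whose mean is $V/n$. The second follows by expanding $V^+$. Read backwards, it gives the last claim for $V$, and the cases of $A$ and $Q$ are immediate.
\end{proof}

A first consequence is that no rule can prevent agreement.

\begin{proposition}\label{prop:dis}
In both models and for every rule, $\av{n\Delta}/\nn\leq\sigma^2/\gamma$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:events} gives $0\leq\E Q(T)\leq\nn\sigma^2+T\sigma^2-\eps T\av V_T$. Divide by $\gamma T$ and let $T\to\infty$.
\end{proof}

The next lemma identifies an optimal rule. It is proved by coupling in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:greedy}
In both models, the greedy rule maximizes $\E S(t)$ for every $t$, so its bias is $B$. Under this rule $\E[S(t)\mid n(t)]\geq0$.
\end{lemma}

\section{Bounding the bias through influence}\label{sec:influence}

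\subsection{The influence of one value}

As in \cite[Appendix A]{source}, every current value is a convex combination of entry values,
\begin{equation}\label{eq:weights}
x_i(t)=\sum_kw_{ik}(t)\,\xi_k,\qquad w_{ik}\geq0,\qquad\sum_kw_{ik}=1 .
\end{equation}
The weights now depend on the values, so we bound what any rule can achieve for a single index $k$.

The \emph{tracer system} has the same events as the original one, but one initial agent holds $1$, and all other agents and all newcomers receive $0$. Its initial size is distributed as the size just after an arrival. This is $n$ in the fixed-size model, and one plus a Poisson variable of mean $\nn$ in the varying-size model. Let $h(t)$ be the supremum over all rules of $\E S(t)$ in the tracer system. Then $h$ is nonincreasing and $h(0)=1$. We call
\[
I=\frac1{\nn}\int_0^\infty h(t)\,dt
\]
the \emph{maximal influence}. For comparison, the uniform rule gives $\E S(t)=e^{-t/\nn}$, which corresponds to an influence of $1$.

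A rule can try to protect the tracer by removing agents that hold $0$. The next lemma says that these agents dilute the tracer while they wait to be removed. Let $\HH$ be the $\sigma$-field generated by the initial size and all arrival, departure and replacement times.

\begin{lemma}[Dilution]\label{lem:dilution}
In the tracer system under any rule, $R(t)=\E[Q(t)\mid\HH]$ is nonincreasing, and for all $\tau\geq1/\eps$ and $s\leq t$,
\begin{equation}\label{eq:dilution}
R(t)\leq e^{-(t-s)/\tau}R(s)+\frac1\tau\int_s^te^{-(t-u)/\tau}\,\E\Big[\frac{S(u)^2}{n(u)}\,\Big|\,\HH\Big]du .
\end{equation}
Moreover, if at most $j$ agents hold a nonzero value at time $s$, then
\begin{equation}\label{eq:support}
S(u)^2\leq\min\{1,\,jQ(s)\}\qquad\text{for all }u\geq s .
\end{equation}
\end{lemma}
\begin{proof}
The values are nonnegative and newcomers hold $0$, so $S$ and $Q$ never increase. With the Cauchy--Schwarz inequality at time $s$, this gives \eqref{eq:support}.

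Given $\HH$, gossip steps form a Poisson process of intensity $\eps n(t)$ with uniform pairs, which the rule does not anticipate. By Lemma~\ref{lem:events}, they contribute the drift $-\eps V\leq-(Q-S^2/n)/\tau$ to $Q$, and other events do not increase $Q$. Hence $e^{t/\tau}Q(t)-\frac1\tau\int_0^te^{u/\tau}S(u)^2/n(u)\,du$ is a supermartingale given $\HH$, which proves \eqref{eq:dilution}.
\end{proof}

\subsection{General bounds}

Let $Y=S-n\min_ix_i\geq0$. Arrivals are centered and departures occur at rate $n/\nn$, so under the greedy rule
\begin{equation}\label{eq:balance}
\frac d{dt}\E S=-\frac1{\nn}\E\big[n\min_ix_i\big]=\frac1{\nn}(\E Y-\E S).
\end{equation}
This balance equation will serve for both upper and lower bounds.

\begin{theorem}\label{thm:general}
Consider either model and assume $I<\infty$. For every rule and every convex function $\phi\geq0$,
\begin{equation}\label{eq:convex}
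\E\sum_i\phi(x_i(t))\leq\nn\,(I+h(t))\,\E\phi(\xi).
\end{equation}
Moreover, $B\leq u+IG(u)$ for every $u\in\R$, and for every $\kappa>0$,
\begin{equation}\label{eq:upper}
B\leq\min\Big\{1+\kappa I,\ \frac{4(3I+2)(1+\kappa)}\eps\Big\}\,m_\kappa .
\end{equation}
\end{theorem}
\begin{proof}
Let $W_k=\sum_iw_{ik}$. By \eqref{eq:weights} and convexity, $\sum_i\phi(x_i)\leq\sum_kW_k\phi(\xi_k)$. Condition on the past up to the entry time $s_k$ of agent $k$, including $\xi_k$. The vector $(w_{ik})_i$ then evolves as a tracer system under some rule, for which the later entry values are external randomness. The conditional expectation of $W_k(t)$ is thus at most $h_{n(s_k)}(t-s_k)$, where $h_j$ is defined like $h$ but with initial size $j$.

Let $\pi_j=\P(n(t)=j)$. Since rules may depend on the initial size, $h=\sum_j(j\pi_j/\nn)h_j$. Newcomers that bring the size to $j$ enter at mean rate $j\pi_j/\nn$, and entry values are independent of $\HH$. Newcomers therefore contribute at most $\E\phi(\xi)\int_0^th$. The initial agents contribute at most $\E\phi(\xi)\sum_jj\pi_jh_j(t)=\nn h(t)\E\phi(\xi)$. This proves \eqref{eq:convex}.

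As $h$ is nonincreasing and integrable, $h(t)\to0$. Applying \eqref{eq:convex} to $S\leq nu+\sum_i(x_i-u)_+$ gives $B\leq u+IG(u)$. The choice $u=m_\kappa$ gives the first bound in \eqref{eq:upper}.

For the second bound, use the greedy rule. By \eqref{eq:convex}, $\E A(t)$ is bounded and $\av A\leq\nn I\E|\xi|$. Integrating \eqref{eq:balance} then yields
\begin{equation}\label{eq:SY}
\av S_T=\av Y_T+O(1/T).
\end{equation}
Now $Y=n(\bar x-\min_ix_i)\leq\Psi:=n\sqrt V$. By Lemma~\ref{lem:events} and Jensen's inequality, a gossip step multiplies $\Psi$ by at most $1-\frac1{2n}$ in expectation, and departures do not increase $\Psi$. An arrival among $j$ agents increases it by at most
\[
\sqrt V+(j+1)(|\xi|+|\bar x|)\leq3A+(j+1)|\xi| .
\]
In both models we obtain
\[
\frac d{dt}\E\Psi\leq-\frac\eps2\E\Psi+3\E A+(\nn+1)\E|\xi| .
\]
Hence $B\leq\av\Psi/\nn\leq\frac2\eps(3I+2)\E|\xi|$. Finally, $\E|\xi|=2G(0)\leq2(1+\kappa)m_\kappa$ by Lemma~\ref{lem:m}.
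\end{proof}

\section{Applications}\label{sec:app}

From now on, $c$ and $C$ denote positive universal constants whose values may change from line to line.

\subsection{Systems of fixed size}

After every replacement, the tracer system contains at least one agent holding $0$. Lemma~\ref{lem:dilution} turns this into the following estimate, proved in Appendix~\ref{app:fixed}.

\begin{lemma}\label{lem:Ifixed}
In the fixed-size model, $I\leq3(1+1/\eps)$.
\end{lemma}

\begin{theorem}\label{thm:fixed}
In the fixed-size model, for all $n\geq2$, $\gamma>0$ and $\DD$, with $\eps=\gamma/n$,
\[
\frac14\,m_\eps\leq\Big(1-\frac1n\Big)m_{2\eps}\leq B\leq50\,m_\eps .
\]
\end{theorem}
\begin{proof}
The first inequality follows from Lemma~\ref{lem:m}. For the last one, take $\kappa=\eps$ in \eqref{eq:upper}. By Lemma~\ref{lem:Ifixed}, the two factors are at most $4+3\eps$ and $4(11+9/\eps)(1+1/\eps)$. The first is below $50$ if $\eps\leq15$, and the second is below $50$ if $\eps\geq15$.

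For the middle inequality, use the greedy rule. Let $a=(S-\min_ix_i)/(n-1)$ be the average of the agents who would stay if a replacement occurred. By \eqref{eq:convex}, $\E a(t)$ is bounded.

Suppose that a newcomer with value $\xi$ enters at time $s<t$. With conditional probability at least $e^{-(1+2\eps)(t-s)}$, there is no further replacement until $t$ and this newcomer is not selected for gossip. Gossip among the other agents preserves their sum, so on this event
\[
Y(t)\geq(S(t)-n\xi)_+=(n-1)\big(a(s^-)-\xi\big)_+ .
\]
These events are disjoint for different newcomers. The function $g(u)=\E(u-\xi)_+=u+G(u)$ is convex, so Jensen's inequality gives
\[
\E Y(t)\geq(n-1)\int_0^te^{-(1+2\eps)(t-s)}g\big(\E a(s)\big)\,ds .
\]
Let $\alpha_T=\av a_T$. Averaging over $t\leq T$ and using convexity again,
\[
\av Y_T\geq\frac{n-1}{1+2\eps}\big(\alpha_T+G(\alpha_T)\big)-O(1/T).
\]
By \eqref{eq:balance}, $\av{\min_ix_i}_T=O(1/T)$, so both $\av Y_T$ and $\av S_T$ equal $(n-1)\alpha_T+O(1/T)$. Therefore $2\eps\alpha_T-G(\alpha_T)\geq-O(1/T)$. The left-hand side is strictly increasing in $\alpha_T$ and vanishes at $m_{2\eps}$. Hence $\liminf_T\alpha_T\geq m_{2\eps}$, which proves the claim.
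\end{proof}

Equation \eqref{eq:expectile} can be read as a balance of flows. If the population sits near $m$, then keeping the newcomers above $m$ brings in an excess $G(m)$ per unit of time. The other newcomers should be removed at the next replacement. A fraction of order $\eps$ of them gossip before that, which costs an amount of order $\eps m$.

\subsection{Systems of varying size}

When arrivals and departures are separate, unwanted newcomers must queue for a departure. The two rates are equal on average, so this queue is critically loaded, and agents abandon it when they gossip. Such queues have length of order $\eps^{-1/2}$ \cite{WG}. This suggests that the fraction $\eps$ above should become $\sqrt\eps$.

The next two lemmas make this rigorous in both directions. They are proved in Appendices~\ref{app:var} and~\ref{app:threshold}.

\begin{lemma}\label{lem:Ivar}
In the varying-size model with $\gamma\geq1$, $I\leq C\max\{1,\eps^{-1/2}\}$.
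\end{lemma}

\begin{lemma}\label{lem:threshold}
In the varying-size model with $1\leq\gamma\leq\nn$, for every $q\in(0,1)$,
\[
B\geq\Big(1-\frac{71\sqrt\eps}{q(1-q)}\Big)M_q .
\]
\end{lemma}

The rule behind Lemma~\ref{lem:threshold} uses little information. It only needs to know whether each newcomer entered above a fixed threshold, and whether it has been selected for gossip since.

\begin{theorem}\label{thm:var}
There are universal constants $c,C>0$ such that in the varying-size model, for all $\nn\geq2$, $\gamma\geq1$ and $\DD$,
\[
c\,m_\kappa\leq B\leq C\,m_\kappa,\qquad\text{where }\kappa=\max\{\eps,\sqrt\eps\}\text{ and }\eps=\gamma/\nn .
\]
\end{theorem}
\begin{proof}
The upper bound follows from Lemma~\ref{lem:Ivar} and \eqref{eq:upper}, using the first factor if $\eps\leq1$ and the second otherwise.

If $q:=284\sqrt\eps\leq\frac12$, then $\kappa=\sqrt\eps$, and Lemmas~\ref{lem:threshold} and~\ref{lem:m} give
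\[
B\geq M_q/2\geq m_q/4\geq m_\kappa/1136 .
\]

It remains to treat $\eps>568^{-2}$, for which we use the greedy rule. Suppose that a newcomer with value $\xi$ joins $j$ agents at time $s<t$, and let $r(j)=1+(j+1)/\nn+2\eps$. With conditional probability at least $e^{-r(j)(t-s)}$, nobody arrives or leaves until $t$ and the newcomer is not selected for gossip. In that case $Y(t)\geq(S(s^-)-j\xi)_+$.

By Lemma~\ref{lem:greedy} and Jensen's inequality, the expectation of $(S(s^-)-j\xi)_+$ given $n(s^-)=j$ is at least $j\E(-\xi)_+=jG(0)$. With $N$ a Poisson variable of mean $\nn$, we obtain
\[
\liminf_{t\to\infty}\E Y(t)\geq G(0)\,\E\frac N{r(N)}=\nn G(0)\,\E\frac1{r(N+1)}\geq\frac{\nn G(0)}{3+2\eps},
\]
since $\E r(N+1)=2+2/\nn+2\eps$. By \eqref{eq:SY} and Lemma~\ref{lem:m}, $B\geq\frac{\kappa}{3+2\eps}m_\kappa\geq c\,m_\kappa$.
\end{proof}

\subsection{Comparison of the two models}

In this subsection $\kappa$ is given by \eqref{eq:main}, and $\gamma\geq1$ is assumed in the varying-size model. For a fixed $\DD$, the two theorems and Lemma~\ref{lem:m}(i) show that $B\to0$ if and only if $\gamma/\nn\to\infty$. At the other extreme, $m_\kappa\to\infty$ as $\kappa\to0$ whenever $\DD$ is unbounded above. For such a distribution with finite variance, the choice $\gamma=\sqrt{\nn}\to\infty$ makes the disagreement vanish while the bias of the greedy rule diverges.

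\begin{corollary}[Worst case]\label{cor:worst}
The supremum of $B$ over the centered distributions of variance $\sigma^2$ is of order $\sigma/\sqrt{\kappa(1+\kappa)}$. If $\gamma\leq\nn$, then over these distributions and all rules,
\[
\sup\frac{\av{n\bar x^2}}{\nn}\asymp\sup\frac{\av{n\overline{x^2}}}{\nn}\asymp\frac{\sigma^2}\kappa=
\begin{cases}\sigma^2\,\nn/\gamma&\text{for fixed size,}\\ \sigma^2\sqrt{\nn/\gamma}&\text{for varying size.}\end{cases}
\]
\end{corollary}
\begin{proof}
The first claim follows from Theorems~\ref{thm:fixed} and~\ref{thm:var} and Lemma~\ref{lem:m}(iii). Since $\av n_T=\nn$, Jensen's inequality gives $(\av S_T/\nn)^2\leq\av{n\bar x^2}_T/\nn\leq\av Q_T/\nn$. For $\eps\leq1$, \eqref{eq:convex} and Lemmas~\ref{lem:Ifixed} and~\ref{lem:Ivar} give $\av Q/\nn\leq I\sigma^2\leq C\sigma^2/\kappa$, which completes the proof.
\end{proof}

Under uniform departures, the two descriptors are bounded in expectation by $\sigma^2/n$ and $\sigma^2$ \cite[Lemma 1]{source}. Both bounds thus fail by polynomial factors under selective departures.

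For light tails we obtain the leading constant as well.

\begin{corollary}[Light tails]\label{cor:light}
Assume that $M_{Kq}/M_q\to1$ as $q\to0$, for every $K>0$. Then $B/M_\kappa\to1$ as $\nn\to\infty$ and $\gamma/\nn\to0$. In particular, for Gaussian values,
\[
B\sim\sigma\sqrt{2\log(\nn/\gamma)}\ \ \text{(fixed size)},\qquad B\sim\sigma\sqrt{\log(\nn/\gamma)}\ \ \text{(varying size)}.
\]
\end{corollary}
\begin{proof}
Since $I\leq C/\kappa$, Theorem~\ref{thm:general} and \eqref{eq:cvar} give $B\leq M_{\kappa/C}\sim M_\kappa$. Now fix a large $K$. For fixed size, Theorem~\ref{thm:fixed} and Lemma~\ref{lem:m}(ii) give $B\geq(1-\frac1n)\frac K{K+2}M_{K\kappa}$. For varying size, Lemma~\ref{lem:threshold} gives $B\geq(1-\frac{71}{K(1-K\kappa)})M_{K\kappa}$. Pass to the limit, and then let $K\to\infty$. In the Gaussian case, $M_q\sim\sigma\sqrt{2\log(1/q)}$.
\end{proof}

\subsection{Averaging upon arrival}

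The rules above succeed because a newcomer can be removed before it has spoken to anyone. We therefore modify the protocol. A newcomer who finds $j$ agents immediately selects $\min\{k,j\}$ distinct ones uniformly, and all members of this group, newcomer included, adopt the group average.

\begin{proposition}\label{prop:remedy}
Let $1\leq k\leq\nn$ be an integer. With this modification, $B\leq\sigma\sqrt{6/k}$ in both models and for every $\gamma>0$.
\end{proposition}
\begin{proof}
Let $k'=\min\{k,j\}$ and let $J$ be the selected set. Since $\xi$ is centered, the expected change of $Q$ given $J$ is
\[
\frac{\sigma^2+(\sum_{i\in J}x_i)^2}{k'+1}-\sum_{i\in J}x_i^2\leq\frac{\sigma^2-\sum_{i\in J}x_i^2}{k'+1}.
\]
For $j\geq1$, averaging over $J$ gives $\E Q^+\leq(1-\frac1{2j})Q+\frac{\sigma^2}{k'+1}$. In a replacement we have $j=n-1$ and the departure has not increased $Q$. In both models, the entry of a newcomer thus changes $Q$ in expectation by at most $\frac{\sigma^2}{k'+1}-\frac12\overline{x^2}$, with $\overline{x^2}$ evaluated before the event. This also holds for $j=0$.

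No other event increases $Q$, and $\E\frac1{k'+1}\leq\frac1k+\E\frac1{j+1}\leq\frac1k+\frac1{\nn}\leq\frac2k$. Hence $\av{\overline{x^2}}\leq4\sigma^2/k$. We conclude with the Cauchy--Schwarz inequality $\av S_T^2\leq\av{n^2}_T\av{\overline{x^2}}_T$ and $\E n^2\leq\frac32\nn^2$.
\end{proof}

To guarantee a bias at most $\delta\sigma$ for a small fixed $\delta$ in a large system, it is thus enough to make $\lceil6/\delta^2\rceil$ contacts upon each arrival. By Corollary~\ref{cor:worst}, random gossip needs a number of contacts per arrival of order $\nn/\delta$.

\section{Conclusions}

We have determined, up to universal constants and for every arrival distribution, how far the choice of the leaving agents can move all-to-all open gossip. The disagreement is controlled by the number $\gamma$ of gossip steps per arrival, but the bias is governed by $\gamma/\nn$. The bias also distinguishes replacements from separate arrivals and departures, because size fluctuations force unwanted newcomers to stay longer.

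Our constants are not optimized, and the varying-size result does not cover $\gamma<1$. We also assumed that every departure can be chosen. It would be useful to know the bias when only a fraction of them can be chosen, and when interactions are restricted to a graph.

\appendix

\section{Proofs of the preliminary lemmas}\label{app:prelim}

\subsection{Proof of Lemma~\ref{lem:m}}

(i) The first claim follows from $G(0)-m_\kappa\leq G(m_\kappa)\leq G(0)$. Since $G$ is nonincreasing, $m_{K\kappa}\leq m_\kappa$, and therefore $K\kappa m_{K\kappa}=G(m_{K\kappa})\geq G(m_\kappa)=\kappa m_\kappa$.

(ii) Taking $u=m_\kappa$ in \eqref{eq:cvar} gives the first claim. For the second, if $u\geq m_q$ then $u+G(u)/q\geq m_q$. If $u\leq m_q$, we use $G(u)\geq-u$ to get
\[
u+G(u)/q\geq(1/q-1)G(u)\geq(1/q-1)G(m_q)=(1-q)m_q .
\]

(iii) We have $2G(u)=\E|\xi-u|-u\leq\sqrt{\sigma^2+u^2}-u$. At $u=m_\kappa$ this yields $(1+2\kappa)^2m_\kappa^2\leq\sigma^2+m_\kappa^2$, which is the stated bound. Let $u$ be this bound. The centered distribution on the two points $u\pm\sqrt{\sigma^2+u^2}$ has variance $\sigma^2$ and satisfies $G(u)=\kappa u$, so the bound is attained. \qed

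\subsection{Proof of Lemma~\ref{lem:greedy}}

Let $x$ follow any rule and let $y$ follow the greedy rule, with the same event times and entry values. When a pair gossips in $x$, let the pair with the same ranks gossip in $y$, with ties broken by label. These ranks are uniform and independent given the past, so $y$ has the correct law.

We claim that the $j$th largest entry of $y$ is always at least the $j$th largest entry of $x$, for every $j$. This is equivalent to the existence of a bijection matching each entry of $x$ with an entry of $y$ that is at least as large. Averaging two matched pairs preserves such a bijection, and so does adding the same value to both systems. At a departure from size $n$, the $n-1$ largest entries of $y$ are unchanged, and the $j$th largest entry of $x$ cannot increase. The claim follows by induction on the events.

Thus $\sum_iy_i(t)\geq\sum_ix_i(t)$ at all times, which proves optimality. If $x$ follows the uniform rule, then the weights in \eqref{eq:weights} and the size are jointly independent of the entry values. Hence $\E[\sum_ix_i(t)\mid n(t)]=0$, and the second claim follows. \qed

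\section{Bounds on the maximal influence}

Throughout this appendix, $S$, $Q$ and $R$ refer to the tracer system under an arbitrary rule. We bound $\E[S(t)\mid\HH]$ by quantities that do not depend on the rule, so that their expectations bound $h(t)$.

\subsection{Proof of Lemma~\ref{lem:Ifixed} (Fixed size)}\label{app:fixed}

We use Lemma~\ref{lem:dilution} with $\tau=1/\eps$. Since $S\leq1$, we have $R(t)\leq\frac1n+(1-\frac1n)e^{-\eps t}$. At $t_0=\frac2\eps\log(n-1)\leq n/\eps$, this gives $R(t_0)\leq\frac1{n-1}$.

Let $t_1<t_2<\cdots$ be the replacement times after $t_0$. At time $t_k$, $k\geq1$, the newcomer holds $0$. By \eqref{eq:support}, $S(u)^2\leq(n-1)Q(t_k)$ for $u\geq t_k$, and \eqref{eq:dilution} becomes
\[
R(t_{k+1})\leq(1-\eta_k)R(t_k),\qquad\eta_k=\frac{1-e^{-\eps(t_{k+1}-t_k)}}n .
\]
For $t\in[t_k,t_{k+1})$ and $k\geq1$, it follows that
\[
\E[S(t)\mid\HH]\leq\sqrt{(n-1)R(t_k)}\leq\prod_{j=1}^{k-1}\Big(1-\frac{\eta_j}2\Big).
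\]
Before $t_1$ we use $S\leq1$. The gaps $t_{k+1}-t_k$, $k\geq0$, are independent exponential variables of mean $1$, so $\E\eta_k=\frac\eps{n(1+\eps)}$. Integrating over time and taking expectations,
\[
nI\leq t_0+1+\frac{2n(1+\eps)}\eps\leq3n\Big(1+\frac1\eps\Big),
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:Ivar} (Varying size)}\label{app:var}

Let $\tau=\max\{1,1/\eps\}$. Since $\gamma\geq1$, we have $1\leq\tau\leq\nn$, and we must show that $I\leq C\sqrt\tau$.

Let $\pi$ be the Poisson law of mean $\nn$, and let $\E_\pi$ refer to the stationary size process. The size process of the tracer system has density $n(0)/\nn$ with respect to the stationary one. The latter is an $M/M/\infty$ queue, about which we use two classical facts, see e.g.\ \cite{chafai}.
\begin{itemize}
\item The increment $n(s+t)-n(s)$ is distributed as the difference of two independent Poisson variables of mean $\nn(1-e^{-t/\nn})$.
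\item The semigroup $P_t$ satisfies $\mathrm{Var}_\pi(P_tf)\leq e^{-2t/\nn}\,\mathrm{Var}_\pi(f)$ for $f\in L^2(\pi)$.
\end{itemize}

\paragraph{Step 1: initial spreading.} Let $t_0=\tau\log\nn$. Since $S^2/n\leq2/(n+1)$, \eqref{eq:dilution} gives
\[
R(t_0)\leq R_0:=\frac1{\nn}+\frac1\tau\int_0^{t_0}e^{-(t_0-u)/\tau}\frac2{n(u)+1}\,du .
\]
As $\E_\pi\frac1{n+1}\leq\frac1{\nn}$, we have $\E_\pi R_0\leq3/\nn$.

\paragraph{Step 2: one window.} For $s\geq0$, let $E_s$ be the set of times $u\in[s+\tau/2,s+\tau]$ such that
\[
n(s)+\sqrt\tau/2\leq n(u)\leq80\nn .
\]
For all $u\geq s$ we have $S(u)^2/n(u)\leq Q(u)\leq Q(s)$. For $u\in E_s$, \eqref{eq:support} gives the stronger bound
\[
\frac{S(u)^2}{n(u)}\leq\frac{n(s)}{n(u)}Q(s)\leq\Big(1-\frac{\sqrt\tau}{160\nn}\Big)Q(s).
\]
Inserting these bounds in \eqref{eq:dilution}, with $|E_s|$ the Lebesgue measure of $E_s$, yields
\begin{equation}\label{eq:window}
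R(s+\tau)\leq(1-\eta_s)R(s),\qquad\eta_s=\frac{\sqrt\tau}{160e\,\nn}\cdot\frac{|E_s|}\tau\leq\frac{\sqrt\tau}{2\nn}.
\end{equation}

Fix $u\in[s+\tau/2,s+\tau]$. In stationarity, $X=n(u)-n(s)$ is symmetric. Because $u-s\leq\nn$, its variance satisfies
\[
v=2\nn(1-e^{-(u-s)/\nn})\geq u-s\geq\tau/2\geq1/2 .
\]
Its fourth moment is $3v^2+v\leq5v^2$. By the Paley--Zygmund inequality, $X^2\geq v/2$ with probability at least $1/20$, so $X\geq\sqrt\tau/2$ with probability at least $1/40$. By Markov's inequality, $n(u)>80\nn$ with probability at most $1/80$. Hence $u\in E_s$ with probability at least $1/80$, and $\E_\pi\eta_s\geq c\sqrt\tau/\nn$.

\paragraph{Step 3: many windows.} Let $d=\lceil\nn/\tau\rceil$, $\ell=d\tau\in[\nn,2\nn]$ and $t_k=t_0+2k\ell$. For $k\geq1$ define
\[
L_k=\prod_{j=0}^{d-1}\big(1-\eta_{t_{k-1}+j\tau}\big)\in[0,1].
\]
This variable depends only on the sizes during $[t_{k-1},t_{k-1}+\ell]$. By \eqref{eq:window} and monotonicity, $R(t_k)\leq R_0L_1\cdots L_k$. The $d$ variables $\eta$ in $L_k$ have a sum $y\leq\tau^{-1/2}\leq1$, so $L_k\leq e^{-y}\leq1-y/2$. By Step 2, $\E_\pi L_k\leq1-\delta$ with $\delta=c/\sqrt\tau$.

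We decouple the $L_k$ by the $L^2$ argument used for walks on expanders \cite{HLW}. Let $f_k(j)=\E_\pi[L_1\cdots L_k\mid n(t_0)=j]$ and $g_k=P_\ell f_k$, with $f_0=g_0=1$. The Markov property gives
\[
f_k(j)=\E_\pi\big[L_1\,g_{k-1}(n(t_0+\ell))\mid n(t_0)=j\big].
\]
With norms taken in $L^2(\pi)$, we deduce $\|f_k\|\leq\|g_{k-1}\|$. The Cauchy--Schwarz inequality also gives $\pi(f_k)^2\leq(1-\delta)\|g_{k-1}\|^2$. Since $\ell\geq\nn$, the operator $P_\ell$ at least halves variances, so
\[
\|g_k\|^2\leq\tfrac12\pi(f_k)^2+\tfrac12\|f_k\|^2\leq(1-\delta/2)\|g_{k-1}\|^2 .
\]
Therefore $\E_\pi[L_1\cdots L_k]=\pi(g_k)\leq\|g_k\|\leq e^{-k\delta/4}$.

\paragraph{Step 4: conclusion.} We have $\E[S(t_k)\mid\HH]\leq\sqrt{n(t_k)R(t_k)}$. We change measure and apply H\"older's inequality, using $L_j^2\leq L_j$ and $\E_\pi n^6\leq C\nn^6$:
\begin{align*}
h(t_k)&\leq\E_\pi\Big[\frac{n(0)}{\nn}\sqrt{n(t_k)R_0L_1\cdots L_k}\Big]\\
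&\leq(\E_\pi R_0)^{1/2}\Big(\E_\pi\frac{n(0)^4n(t_k)^2}{\nn^4}\Big)^{1/4}\big(\E_\pi[L_1\cdots L_k]\big)^{1/4}\leq Ce^{-k\delta/16}.
\end{align*}
Since $h$ is nonincreasing and at most $1$,
\[
\nn I\leq t_0+2\ell\sum_{k\geq0}h(t_k)\leq\tau\log\nn+C\nn\sqrt\tau .
\]
Finally, $\tau\log\nn\leq\sqrt\tau\sqrt{\nn}\log\nn\leq\nn\sqrt\tau$, which completes the proof. \qed

\section{A threshold rule for varying size}\label{app:threshold}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Call an entry value \emph{high} if it lies in the top fraction $q$ of $\DD$, randomizing at an atom, and \emph{low} otherwise. The conditional means of the two types are $M_q$ and $-qM_q/(1-q)$. A newcomer with a low value is \emph{marked} until it is first selected in a gossip step, possibly with itself. Initial agents are unmarked. The rule removes a uniformly chosen marked agent if there is one, and a uniformly chosen agent otherwise.

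Let $z_i\in[0,1]$ be the total weight in \eqref{eq:weights} of the low entry values, so that $z_i=1$ for marked agents. Let $Z$ be the number of marked agents, $U=n-Z$, and $W\in[0,U]$ the sum of the $z_i$ over the unmarked agents. The weights depend on the entry values only through their types. Conditioning on types and weights therefore gives
\begin{equation}\label{eq:types}
\E S=M_q\Big(\nn-\frac{\E(Z+W)}{1-q}\Big).
\end{equation}

\emph{The marked agents.} Arrivals contribute at most $2Z+1$ to the drift of $Z^2$. Departures contribute $\frac n{\nn}(1-2Z)\one_{Z>0}\leq\frac n{\nn}(1-2Z)$. At rate $\eps Z$, the first agent selected in a gossip step is marked, and $Z^2$ then decreases by at least $2Z-1\geq Z$. The drift of $Z^2$ is thus at most
\[
1+\frac n{\nn}+2Z\Big(1-\frac n{\nn}\Big)-\eps Z^2\leq1+\frac n{\nn}+\frac2\eps\Big(1-\frac n{\nn}\Big)^2-\frac\eps2Z^2 .
\]
The first three terms on the right have total expectation $2+2/\gamma\leq4$. Hence $\av{Z^2}\leq8/\eps$ and $\av Z\leq3/\sqrt\eps$.

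\emph{The unmarked agents.} Consider $\Phi=W/(U+\nn)\in[0,1]$. Only three kinds of events change it.
\begin{itemize}
\item A high arrival occurs at rate $q$ and decreases $\Phi$ by $\frac W{(U+\nn)(U+\nn+1)}$. This is at least $\frac W{11\nn^2}$ when $n\leq2\nn$.
\item A gossip step that erases $j$ marks increases both $W$ and $U$ by $j$, so it increases $\Phi$ by at most $j/\nn$. Marks are erased at total rate at most $2\eps Z$.
\item A departure with $Z=0$ gives $\Phi^+$ the conditional mean $\frac WU\cdot\frac{U-1}{U-1+\nn}\leq\Phi$.
\end{itemize}
Since $\Phi$ is bounded, the time average of its expected drift tends to $0$, so
\[
\frac q{11\nn^2}\av{W\one_{n\leq2\nn}}\leq\frac{2\eps}{\nn}\av Z\leq\frac{6\sqrt\eps}{\nn}.
\]
Moreover, $W\one_{n>2\nn}\leq n\one_{n>2\nn}\leq2(n-\nn)^2/\nn$, which has expectation $2$. Using $1/\nn\leq\eps\leq1$, we obtain
\[
\frac{\av{Z+W}}{\nn}\leq\frac3{\nn\sqrt\eps}+\frac{66\sqrt\eps}q+\frac2{\nn}\leq\frac{71\sqrt\eps}q .
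\]
Inserting this in \eqref{eq:types} proves the lemma.
\end{proof}

\end{document}
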